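\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{Tensor Completion Given Weak Side Information:\\
A Short Proof via Sampled Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $t$-order tensor of constant rank and side $n$ has $O(n)$ parameters, yet known
efficient methods need about $n^{t/2}$ random entries to estimate it. Yu and Xi
proved that, given one suitable weight vector per mode, a collaborative filtering
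algorithm estimates every entry from $n^{1+\kappa}$ samples, for any fixed
$\kappa>0$. We give a short, self-contained proof of their theorem, for the same
algorithm and under the same assumptions. Each step of the algorithm averages
bounded variables over a random subset, so one consequence of Bernstein's
inequality controls all of them. The proof needs no martingale, no truncation, no
separate analysis of the random graph, and no case distinction on $\kappa$. It also
yields a better rate. With a smaller averaging threshold and $\kappa\le 2/t$, the
maximum entrywise error bound improves from $(\log n/n^{\kappa})^{1/4}$ to
$(\log n/n^{\kappa})^{1/2}$.
\end{abstract}

\section{Introduction}

Many datasets attach a number to each combination of several indices, such as a
rating to a user, an item and a date, or a speed to a road, a day and an hour. With
$t$ indices taking $n$ values each, the data form a $t$-order tensor with $n^t$
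entries. Usually few of these entries are recorded, and the recorded values are
noisy. Tensor completion is the task of estimating the whole tensor from them.

How many uniformly sampled entries does this take? At constant rank there are only
$O(n)$ unknowns, but the known polynomial time algorithms need roughly $n^{t/2}$
samples. Yu and Xi \cite{YX} showed that very little extra knowledge closes this
gap. Suppose that each mode comes with a weight vector, and that averaging against
it destroys no component of the signal. Averaging out all but two modes then gives
an $n\times n$ matrix with the same latent factors as the tensor. Their algorithm
learns from this matrix which coordinates are similar, and averages the
observations at similar coordinates. Their main theorem bounds its maximum
entrywise error given $n^{1+\kappa}$ samples.

The algorithm is easy to describe, but its published analysis is long. In this
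paper we show that the theorem follows from one elementary fact about averages and
one induction.

\subsection{Related Literature}

Without side information, spectral methods succeed with about $n^{t/2}$ samples
\cite{MS}, and Barak and Moitra \cite{BM} give evidence that for $t=3$ efficient
algorithms cannot do substantially better. Nearly linear sample sizes suffice if
one gives up polynomial running time \cite{GPY} or may design the sampling pattern
\cite{Zhang,LMSZ}. Li and Ng \cite{LN} obtain a nearly linear sample size for
$t=3$ from an accurate estimate of the latent subspace of one mode. These results
concern other estimators and other assumptions, and do not imply the theorem of
\cite{YX}.

The algorithm of \cite{YX} combines two earlier ideas. Kolda \cite{Kolda} contracts
a fully observed tensor to a matrix in order to decompose it. Borgs et al.\
\cite{BCLS,BCSY} compare rows of a sparse matrix through products of weights along
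breadth first search (BFS) trees, building on the work of Abbe and Sandon \cite{AS}
on community detection. Shah and Yu \cite{SY} apply the second idea to unfolded
tensors.

The only earlier proof of the theorem that we know is the one in \cite{YX}, which
adapts \cite{BCSY}. Most of its length goes into three estimates. The first bounds
the growth of the BFS trees, separately for $\kappa<1$ and $\kappa\ge1$. The second
controls the path products by a martingale with sub-exponential increments, written
in a singular basis. The third controls a bilinear form by truncating its summands,
with different truncations for $\kappa<1$, $\kappa=1$ and $\kappa>1$.

We keep several ideas from \cite{BCSY,YX}: the formula for the mean of the
collapsed matrix, the use of a uniformly distributed parent to compute the mean of
one BFS step, and the final tradeoff between bias and variance. Our improved rate
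comes from two errors that multiply. That effect is familiar from doubly robust
estimation, and \cite{Dwivedi} uses it for a different nearest neighbor method.

\subsection{Contributions}

We prove the main theorem of \cite{YX} in full, including its logarithmic factors,
its probability bound and its mean squared error bound. The only result we import
is the scalar Bernstein inequality. Two observations replace the three estimates
above.

First, a level of a BFS tree is a Bernoulli sample of the vertices not yet reached.
The size of the level is the size of this sample, and the statistic we need is an
average over it. One induction therefore controls both, for every $\kappa$ at once.
The depth is constant, so the errors of the steps can simply be added, with no
martingale and no change of basis.

Second, the bilinear form needs truncation only if its terms are grouped by entries
of the collapsed matrix. As a sum over entries of the tensor, it is one more average
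of bounded variables over a Bernoulli sample.

In addition, by leaving the distance estimate in factored form, we square the first
term of the error bound at no extra cost.

\section{Preliminaries}

We estimate a tensor $T$ indexed by $\bi=(i_1,\dots,i_t)\in[n]^t$, where $t\ge2$.
Each entry is observed with probability $p=n^{-(t-1)+\kappa}$, for a fixed
$\kappa\in(0,t-1]$. A core tensor $\Lambda\in\R^{[r]^t}$ defines the multilinear
form
\[
\Lambda[c_1,\dots,c_t]=\sum_{\bk\in[r]^t}\Lambda(\bk)\,c_1(k_1)\cdots c_t(k_t),
\qquad c_1,\dots,c_t\in\R^r .
\]

Throughout, $n$ is sufficiently large. Constants, including those implied by
$O(\cdot)$, $\gtrsim$ and $\asymp$, may depend on $t$, $\kappa$ and the fixed model
of Section~\ref{sec:thm}, but not on $n$ or on any index. For vectors and matrices
of constant dimension, $O(\cdot)$ refers to the Euclidean norm $\|\cdot\|$. The two
error scales in the analysis are
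\[
\eps=\sqrt{\frac{\log n}{n^{\min(\kappa,1)}}},
\qquad
\delta=\sqrt{\frac{\log n}{n^{1+\kappa}}}.
\]

\section{Key Intuition in a Simple Setting}

This section is informal and is not used in the proofs. Take a rank one tensor
$T(a,b,c)=\lambda Q(a)Q(b)Q(c)$ whose three factors have mean square one. Averaging
out the third mode gives a sparse matrix whose observed entries have mean
$\alpha Q(a)Q(b)$, where $\alpha\neq0$ if the third factor has nonzero mean. View
this matrix as a weighted bipartite graph and grow a BFS tree from $a$. Let $N(v)$
be the product of the weights from $a$ to $v$, and let $Z_h$ be the average of
$N(v)Q(v)$ over level $h$.

Each unreached vertex $v$ joins level $h$ independently, and if it does, its parent
is uniform on level $h-1$. Its term $N(v)Q(v)$ then has mean
$\alpha Q(v)^2Z_{h-1}$. So $Z_h=\alpha Z_{h-1}+O(\eps)$, and after a constant number
of steps $Z_h=\alpha^hQ(a)+O(\eps)$.

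Once the levels have linear size, say at depth $s$, a fresh sample contains about
$n^{1+\kappa}$ entries joining level $s$ of one tree to level $s+1$ of another.
Averaging over these entries lets the algorithm compute
\[
(g+O(\eps))(g+O(\eps))+O(\delta),
\qquad g=\alpha^{s+1}(Q(a)-Q(a')),
\]
for any two roots $a,a'$. This number is small exactly when $Q(a)$ is close to
$Q(a')$. For general rank, the scalar $\alpha$ becomes an $r\times r$ matrix and the
argument is otherwise the same.

\section{Algorithm}\label{sec:alg}

We recall the algorithm of \cite{YX}. As there, the input consists of weight vectors
$W_1,\dots,W_t\in[-1,1]^n$ and three independent samples. Sample $k$ reveals noisy
values $T^{obs}_k(\bi)$ for $\bi$ in a set $\Omega_k$. An average over an empty set
is taken to be zero.

\subsection{Formal Algorithm Statement}

\noindent{\bf Phase 1 (Estimating distances).}
For each mode $y$, fix a mode $z\neq y$ and carry out the following steps.

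\medskip\noindent{\em Step 1: Collapse the tensor.}
Call the coordinates of mode $y$ \emph{rows} and those of mode $z$ \emph{columns}.
The \emph{cell} of a row $u$ and a column $v$ is
$\cI(u,v)=\{\bi: i_y=u,\ i_z=v\}$, which has $n^{t-2}$ elements. Join $u$ and $v$ by
an edge if their cell meets $\Omega_1$, and give the edge the weight
\[
M(u,v)=\frac{1}{|\Omega_1\cap\cI(u,v)|}
\sum_{\bi\in\Omega_1\cap\cI(u,v)}W(\bi)\,T_1^{obs}(\bi),
\qquad W(\bi)=\prod_{\ell\neq y,z}W_\ell(i_\ell).
\]
Rows and columns are distinct vertices, and we write the arguments of $\cI$ and $M$
in either order.

\medskip\noindent{\em Step 2: Grow BFS trees.}
For each row $a$, let level $\cS_{a,h}$ be the set of vertices at distance $h$ from
$a$. Each vertex of level $h\ge1$ independently picks a uniformly random parent
among its neighbors in level $h-1$. Let $N_a(v)$ be the product of the weights on
the tree path from $a$ to $v$, with $N_a(a)=1$.

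\medskip\noindent{\em Step 3: Compare trees.}
Let $s=\lceil\ln n/\ln(pn^{t-1})\rceil=\lceil1/\kappa\rceil$. For rows $a,b$, set
\begin{align}
D(a,b)&=\frac{1}{pn^{t-2}|\cS_{a,s}||\cS_{b,s+1}|}
\sum_{u\in\cS_{a,s}}\ \sum_{v\in\cS_{b,s+1}}\ \sum_{\bi\in\Omega_2\cap\cI(u,v)}
N_a(u)N_b(v)W(\bi)T_2^{obs}(\bi),\label{eq:D}\\
\hat d_y(a,b)&=D(a,a)+D(b,b)-D(a,b)-D(b,a).\label{eq:d}
\end{align}

\medskip\noindent{\bf Phase 2 (Nearest neighbor averaging).}
Given a threshold $\eta$, let $\hat T(\bi)$ be the average of $T_3^{obs}$ over
$\Omega_3\cap R(\bi)$, where
\[
R(\bi)=\{\bj\in[n]^t:\ \hat d_\ell(i_\ell,j_\ell)\le\eta\text{ for all }\ell\in[t]\}.
\]

\medskip
Three details are stated loosely in the algorithm section of \cite{YX}, and we fix
them as the proof there does. An edge records that a cell was observed, even if its
weight is zero. Parents are chosen uniformly at random, as in \cite{BCSY}. The
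threshold, with its logarithmic factors, is
\begin{equation}\label{eq:eta}
\eta\asymp\max\big(\eps,\ \delta^{4/(t+2)}\big).
\end{equation}

\section{Theoretical Guarantees}\label{sec:thm}

The assumptions are those of \cite{YX}. We write $\cX$ for the collection of all the
latent variables in Assumption~\ref{ass:latent}.

\begin{assumption}[Sampling Model]\label{ass:sampling}
Each index lies in each of $\Omega_1,\Omega_2,\Omega_3$ with probability $p$,
independently of everything else.
\end{assumption}

\begin{assumption}[Observation Noise]
Given $\cX$, the values $T_k^{obs}(\bi)$ are independent, lie in $[-1,1]$, and have
mean $T(\bi)$.
\end{assumption}

The law of the noise may vary with the index and with the latent variables.

\begin{assumption}[Latent Variable Model]\label{ass:latent}
The latent variables $x_\ell(i)$, for $\ell\in[t]$ and $i\in[n]$, are independent
and uniform on $[0,1]$. There are functions $q_\ell:[0,1]\to[-B,B]^r$ with
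$\int_0^1q_\ell q_\ell^\top=I_r$ and a core tensor $\Lambda$ such that
\[
T(\bi)=f(x_1(i_1),\dots,x_t(i_t)),\qquad
f(\bx)=\Lambda[q_1(x_1),\dots,q_t(x_t)]\in[-1,1].
\]
\end{assumption}

We write $Q_\ell(i)=q_\ell(x_\ell(i))\in\R^r$ for the latent factor of coordinate
$i$ in mode $\ell$.

\begin{assumption}[Lipschitzness]
The function $f$ is $L$-Lipschitz in the $1$-norm.
\end{assumption}

\begin{assumption}[Side Information]\label{ass:side}
There are functions $w_\ell:[0,1]\to[-1,1]$ with $W_\ell(i)=w_\ell(x_\ell(i))$. For
$y\neq z$, let $\tilde\Lambda_{yz}$ be the $r\times r$ matrix of the bilinear form
in slots $y,z$ of $\Lambda$ obtained by putting $\int_0^1w_\ell q_\ell$ in every
other slot $\ell$. Each $\tilde\Lambda_{yz}$ has a finite condition number, that is,
it is invertible.
\end{assumption}

As in \cite{YX}, the objects $r$, $\Lambda$, $q_\ell$ and $w_\ell$ do not change
with $n$.

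\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:sampling} to \ref{ass:side}, there is a constant
$C_0\ge1$ such that for any threshold with $C_0(\eps^2+\delta)\le\eta\le1$, with
probability $1-O(n^{-2})$,
\begin{equation}\label{eq:general}
\max_{\bi\in[n]^t}|\hat T(\bi)-T(\bi)|=O\big(\sqrt\eta+\delta\,\eta^{-t/4}\big).
\end{equation}
In particular, the following hold.
\begin{enumerate}
\item[(a)] For the threshold \eqref{eq:eta}, with probability $1-O(n^{-2})$,
\[
\max_{\bi\in[n]^t}|\hat T(\bi)-T(\bi)|
=O\bigg(\max\bigg(\frac{\log^{1/4}n}{n^{\min(\kappa,1)/4}},\
\frac{\log^{1/(t+2)}n}{n^{(\kappa+1)/(t+2)}}\bigg)\bigg).
\]
Moreover,
\[
\E\Big[\frac1{n^t}\sum_{\bi}(\hat T(\bi)-T(\bi))^2\Big]
=O\bigg(\max\bigg(\frac{\log^{1/2}n}{n^{\min(\kappa,1)/2}},\
\frac{\log^{2/(t+2)}n}{n^{2(\kappa+1)/(t+2)}}\bigg)\bigg).
\]
\item[(b)] For $\eta=2C_0\max(\eps^2,\delta^{4/(t+2)})$, both bounds in (a) hold
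with the first term of each maximum replaced by its square.
\end{enumerate}
\end{theorem}

\subsection{Discussion}

Part (a) is Theorem 1 of \cite{YX}, with the failure probability $8(1+o(1))/n$
reduced to $O(n^{-2})$. The logarithms there are written as $\log(n^2)$ and
$\log(n^{t+1})$, which changes only the constants. Like the original statement, ours
does not track how the constants depend on the rank or on the least singular value
of $\tilde\Lambda_{yz}$.

Part (b) changes only the threshold. For $\kappa\le2/t$ it gives a maximum entrywise
error of $O(\sqrt{\log n/n^\kappa})$. This is the natural scale, because each
coordinate appears in about $n^\kappa$ observations.

\subsection{Proof Sketch}\label{sec:sketch}

We state the three lemmas here and give complete proofs in the appendix. The first
is our only concentration tool.

\begin{lemma}[Sampled averages]\label{lem:avg}
Let $(\chi_j,X_j)_{j\in J}$ be independent pairs, where $\chi_j$ is
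Bernoulli$(\pi)$ and $X_j\in[-\beta,\beta]^k$ may depend on $\chi_j$. Put
\[
m=\pi|J|,\qquad
\mu=\frac1{|J|}\sum_{j\in J}\E[X_j\mid\chi_j=1],\qquad
\rho=\sqrt{\frac{\log n}{m}}.
\]
If $m\ge12(t+2)\log n$, then with probability at least $1-2(k+1)n^{-t-2}$,
\[
\frac m2\le\sum_j\chi_j\le\frac{3m}2,\qquad
\frac{\sum_j\chi_jX_j}{m}=\mu+O(\rho),\qquad
\frac{\sum_j\chi_jX_j}{\sum_j\chi_j}=\mu+O(\rho).
\]
The implied constants depend only on $t$, $\beta$ and $k$.
\end{lemma}

Next fix the modes $y,z$ of Phase 1. Write $Q(v)$ for $Q_y(v)$ if $v$ is a row and
for $Q_z(v)$ if $v$ is a column. Define the matrix $A$ like $\tilde\Lambda_{yz}$,
but with $\frac1n\sum_iW_\ell(i)Q_\ell(i)$ in place of $\int_0^1w_\ell q_\ell$. Even
levels consist of rows and odd levels of columns, so we set $A_h=A$ for even $h$ and
$A_h=A^\top$ for odd $h$. These matrices are $O(1)$. If $v$ is on the same side of
the graph as level $h$, and $u$ is on the other side, then
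\begin{equation}\label{eq:mean}
\E[M(u,v)\mid\cX,\ uv\text{ is an edge}]
=\frac1{n^{t-2}}\sum_{\bi\in\cI(u,v)}W(\bi)T(\bi)
=Q(v)^\top A_hQ(u).
\end{equation}
The first equality holds because, given its size, $\Omega_1\cap\cI(u,v)$ is a
uniformly random subset of the cell. The second is the multilinearity of $\Lambda$.

We summarize each level of a tree by the vector
\[
Z_{a,h}=\frac1{|\cS_{a,h}|}\sum_{v\in\cS_{a,h}}N_a(v)Q(v).
\]
Since $|M|\le1$, we have $|N_a|\le1$ and $Z_{a,h}=O(1)$. Applying
Lemma~\ref{lem:avg} to the unreached vertices gives both the size of a level and
this vector.

\begin{lemma}[Levels]\label{lem:levels}
With probability $1-O(n^{-2})$, for all rows $a$ and all $0\le h\le s+1$,
\[
|\cS_{a,h}|\asymp\min(n,n^{\kappa h})
\qquad\text{and}\qquad
Z_{a,h}=A_h\cdots A_1Q(a)+O(\eps).
\]
\end{lemma}

Applying Lemma~\ref{lem:avg} to the tensor entries between two levels then shows
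that $\hat d_y$ is comparable to the squared distance between latent factors.

\begin{lemma}[Distances]\label{lem:dist}
There is a constant $C\ge1$ such that with probability $1-O(n^{-2})$, for all
$y\in[t]$ and $a,b\in[n]$,
\[
C^{-1}\|Q_y(a)-Q_y(b)\|^2-C(\eps^2+\delta)
\ \le\ \hat d_y(a,b)\ \le\
C\|Q_y(a)-Q_y(b)\|^2+C(\eps^2+\delta).
\]
\end{lemma}

Consequently each box $R(\bi)$ is large and $T$ is nearly constant on it. Applying
Lemma~\ref{lem:avg} to the entries of the box proves the theorem.

\appendix
\section{Proofs}

We apply Lemma~\ref{lem:avg} $O(n^t)$ times in total, always with constant $\beta$
and $k$. Each application is conditional on information that determines $J$, $\pi$
and $\mu$. Call an application \emph{bad} if $m\ge12(t+2)\log n$ but the conclusion
fails. This event has unconditional probability $O(n^{-t-2})$, so with probability
$1-O(n^{-2})$ no application is bad. All estimates below are asserted on this one
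event, and we never condition on it.

\subsection{Proof of Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C_0=2C$ with $C$ from Lemma~\ref{lem:dist}, so that
$C(\eps^2+\delta)\le\eta/2$.

\medskip\noindent\emph{The tensor is nearly constant on $R(\bi)$.}
If $\bj\in R(\bi)$, the lower bound in Lemma~\ref{lem:dist} gives
$Q_\ell(j_\ell)=Q_\ell(i_\ell)+O(\sqrt\eta)$ for every $\ell$. The factors are
bounded and $\Lambda$ is multilinear, so $T(\bj)=T(\bi)+O(\sqrt\eta)$.

\medskip\noindent\emph{The box $R(\bi)$ is large.}
By the orthonormality of $q_z$,
\[
\tilde\Lambda_{yz}^\top\,q_y(x_y)
=\int f(\bx)\,q_z(x_z)\prod_{\ell\neq y,z}w_\ell(x_\ell)\ \prod_{\ell\neq y}dx_\ell .
\]
The right side is Lipschitz in $x_y$ and $\tilde\Lambda_{yz}$ is invertible, so each
$q_y$ is Lipschitz. Cut $[0,1]$ into $\lceil C_1/\sqrt\eta\,\rceil$ equal intervals.
If the constant $C_1$ is large enough, the upper bound in Lemma~\ref{lem:dist} gives
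$\hat d_y(a,b)\le\eta$ whenever $x_y(a)$ and $x_y(b)$ lie in the same interval.

For each mode $y$ and each interval, apply Lemma~\ref{lem:avg} with $J=[n]$, with
$X_j=0$, and with $\chi_j$ indicating that $x_y(j)$ lies in the interval. Here
$m\asymp n\sqrt\eta\ge n\eps\ge\sqrt n$, so the interval contains
$\gtrsim n\sqrt\eta$ latent variables of that mode. Hence
$|R(\bi)|\gtrsim(n\sqrt\eta)^t$.

\medskip\noindent\emph{Averaging.}
Condition on $\cX$ and on Phase 1. Apply Lemma~\ref{lem:avg} with $J=R(\bi)$, with
$X_\bj=T_3^{obs}(\bj)$, and with $\chi_\bj$ indicating that $\bj\in\Omega_3$. By the
two previous steps,
\[
\mu=T(\bi)+O(\sqrt\eta),\qquad
m=p|R(\bi)|\gtrsim n^{1+\kappa}\eta^{t/2},\qquad
\rho=O(\delta\eta^{-t/4}).
\]
If $m\ge12(t+2)\log n$, the lemma gives $\hat T(\bi)=\mu+O(\rho)$. Otherwise
$\rho\gtrsim1$, and the same estimate holds because $|\hat T(\bi)-\mu|\le2$. This
proves \eqref{eq:general}.

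\medskip\noindent\emph{The two thresholds.}
Both thresholds tend to zero. The one in (a) is admissible because
$\eps^2+\delta=o(\eps)$, and the one in (b) because $\delta\le\delta^{4/(t+2)}$.
Both satisfy $\eta\gtrsim\delta^{4/(t+2)}$, which means that
$\delta\eta^{-t/4}=O(\sqrt\eta)$. The maximum error is therefore $O(\sqrt\eta)$ with
probability $1-O(n^{-2})$. The error never exceeds $2$, so the mean squared error is
$O(\eta+n^{-2})=O(\eta)$. Substituting the two values of $\eta$ gives (a) and (b).
\end{proof}

\subsection{Concentration of Distance Estimates}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
Fix $y,z$ and two rows $a,b$, possibly equal. Condition on $\cX$, the first sample
and the trees. Let $J$ be the union of the disjoint cells $\cI(u,v)$ over
$u\in\cS_{a,s}$ and $v\in\cS_{b,s+1}$. For $\bi\in\cI(u,v)$, let $\chi_\bi$ indicate
that $\bi\in\Omega_2$, and let
\[
X_\bi=N_a(u)N_b(v)W(\bi)T_2^{obs}(\bi)\in[-1,1].
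\]
Then \eqref{eq:D} reads $D(a,b)=\frac1m\sum_{\bi\in J}\chi_\bi X_\bi$ with $m=p|J|$.
Since $\kappa s\ge1$, both levels have size $\asymp n$ by Lemma~\ref{lem:levels}, so
$m\asymp n^{1+\kappa}$. The second equality in \eqref{eq:mean} gives
$\mu=Z_{b,s+1}^\top A_{s+1}Z_{a,s}$. By Lemma~\ref{lem:avg},
\[
D(a,b)=Z_{b,s+1}^\top A_{s+1}Z_{a,s}+O(\delta).
\]

Put $g=A_{s+1}\cdots A_1(Q(a)-Q(b))$. Substituting into \eqref{eq:d} and using
Lemma~\ref{lem:levels},
\begin{align*}
\hat d_y(a,b)
&=(Z_{a,s+1}-Z_{b,s+1})^\top A_{s+1}(Z_{a,s}-Z_{b,s})+O(\delta)\\
&=(g+O(\eps))^\top(g+O(\eps))+O(\delta).
\end{align*}
The cross terms are $O(\eps\|g\|)\le\frac12\|g\|^2+O(\eps^2)$, so
\[
\big|\hat d_y(a,b)-\|g\|^2\big|\le\tfrac12\|g\|^2+O(\eps^2+\delta).
\]

Finally, Lemma~\ref{lem:avg} with $\pi=1$ and no conditioning gives
$\frac1n\sum_iW_\ell(i)Q_\ell(i)=\int_0^1w_\ell q_\ell+O(\eps)$ for each $\ell$.
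Hence $A=\tilde\Lambda_{yz}+O(\eps)$, and all singular values of $A$ are $\asymp1$
by Assumption~\ref{ass:side}. As $s$ is constant, $\|g\|\asymp\|Q(a)-Q(b)\|$, and
the lemma follows.
\end{proof}

\subsection{Growth and Concentration of Neighborhoods}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
Fix the root $a$ and drop it from the subscripts. We use induction on $h$. For $h=0$
we have $|\cS_0|=1$ and $Z_0=Q(a)$. Let $1\le h\le s+1$, and let $U$ be the set of
vertices on the side of level $h$ that lie in no earlier level. The earlier levels
on that side have depth at most $h-2\le s-1<1/\kappa$. By induction they contain
$o(n)$ vertices, so $|U|\ge n/2$.

Condition on $\cX$ and run the search until level $h-1$ is built. That is, reveal
the first sample on the cells with an endpoint in $\cS_0\cup\dots\cup\cS_{h-2}$, and
reveal the parents of the vertices in levels $1,\dots,h-1$. This determines $U$,
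$\cS_{h-1}$ and the values of $N$ on $\cS_{h-1}$. It examines no cell between
$\cS_{h-1}$ and $U$.

For $v\in U$, let $\chi_v$ indicate that $v\in\cS_h$. Let $X_v=N(v)Q(v)$ if
$\chi_v=1$, and $X_v=0$ otherwise. The pair $(\chi_v,X_v)$ depends only on the cells
between $v$ and $\cS_{h-1}$ and on the choice of parent made by $v$, so these pairs
are independent. For every integer $k\ge 1$ we have
$\frac12\min(1,pk)\le1-(1-p)^k\le\min(1,pk)$. Therefore
\[
\pi=1-(1-p)^{n^{t-2}|\cS_{h-1}|}\asymp\min(1,n^{\kappa-1}|\cS_{h-1}|),
\qquad
m=\pi|U|\asymp\min(n,n^{\kappa h}).
\]
In particular $m\gtrsim n^{\min(\kappa,1)}$ and $\rho=O(\eps)$.

Given $\chi_v=1$, the parent of $v$ is uniform on $\cS_{h-1}$ by symmetry. The
choice of parent depends on the cells only through which edges are present, so
\eqref{eq:mean} gives
\[
\E[X_v\mid\chi_v=1]
=\frac1{|\cS_{h-1}|}\sum_{u\in\cS_{h-1}}N(u)\,Q(v)Q(v)^\top A_hQ(u)
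=Q(v)Q(v)^\top A_hZ_{h-1}.
\]
Lemma~\ref{lem:avg} now yields both $|\cS_h|\asymp\min(n,n^{\kappa h})$ and
\[
Z_h=G\,A_hZ_{h-1}+O(\eps),
\qquad\text{where}\quad G=\frac1{|U|}\sum_{v\in U}Q(v)Q(v)^\top .
\]

To estimate $G$, condition on $\Omega_1$ alone. This determines $U$ and leaves the
latent variables independent and uniform. Lemma~\ref{lem:avg} with $J=U$ and $\pi=1$
gives $G=I_r+O(\eps)$. Thus $Z_h=A_hZ_{h-1}+O(\eps)$, which completes the induction
step. There are only $s+1=O(1)$ steps, so the implied constants stay bounded.
\end{proof}

\subsection{Concentration of Sampled Averages}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
By scaling we may assume $\beta=1$. Bernstein's inequality \cite[Chapter 2]{BLM}
implies that if $Y_j\in[-1,1]$ are independent and $\sum_j\E Y_j^2\le m$, then for
every $\theta>0$,
\[
\Prob\Big(\Big|\sum_j(Y_j-\E Y_j)\Big|>\theta\Big)
\le2\exp\Big(-\frac{\theta^2}{2m+4\theta/3}\Big).
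\]
Take $\theta=\sqrt{3(t+2)\,m\log n}$. Then $\theta\le m/2$, so the right side is at
most $2n^{-t-2}$. Apply this to $Y_j=\chi_j$ and to each of the $k$ coordinates of
$\chi_jX_j$. With the stated probability,
\[
\Big|\sum_j\chi_j-m\Big|\le\theta\le\frac m2
\qquad\text{and}\qquad
\sum_j\chi_jX_j=m\mu+O(\theta).
\]
Since $\theta=O(m\rho)$, this gives the first two claims. Dividing the second sum by
the first gives the third, because $\mu=O(1)$.
\end{proof}

\end{document}
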